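# The Label Complexity of Pool-Based False-Discovery Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening experiment labels a few items of a large pool and then reports a set with many true positives and false discovery rate (FDR) at most $\alpha$. Known guarantees for finding the best such set in a class depend on gaps, and can require labeling the whole pool. We determine the minimax label complexity of competing with that set, for every hypothesis class and up to logarithmic factors. Suppose labels are persistent and the best set has at most $M$ true positives. Meeting the FDR constraint exactly while keeping a $1-\epsilon$ fraction of its true positives takes
$$\tilde\Theta\Big(s+s^{1/3}M^{2/3}+\sqrt{cM/\epsilon}+c/\epsilon\Big)$$
labels, whatever the size of the pool. Here $s$ and $c$ are combinatorial dimensions of the class. If the constraint may also be relaxed by $\epsilon$, the answer is $\tilde\Theta(s/\epsilon^2)$, and a non-adaptive design attains it. When the best set has constant recall, adaptivity lowers this to $\tilde\Theta(s+c/\epsilon+d/\epsilon^2)$, where $d\ge2$ is the VC dimension.

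## 1 Introduction

When positives are rare, as in protein design, the most accurate classifier may predict that nothing is positive. Jain and Jamieson [9] proposed instead to search a class $\Pi$ for the set with the most true positives among those with FDR at most $\alpha$. They gave an elimination algorithm with a gap-dependent guarantee.

That guarantee leaves three questions. Which classes allow FDR control with few labels? How much of the saving over uniform sampling comes from adaptivity? And what can be promised when some sets have FDR very close to $\alpha$? The last case is the usual one, because the best set tends to sit where the constraint binds. Identifying it can then take a constant fraction of all labels, even for thresholds on a line.

Persistent labels offer a way around this. A queried item is known for certain, so a known negative can be deleted from the reported set and a known positive can be added. These edits can pay for the estimation error on the items that were never queried.

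**Contributions.** Each result holds for every class, with a lower bound for that same class.

1. Our main result is the label complexity of exact FDR control with persistent labels (Theorem 2). It needs no gap assumption and has no $1/\epsilon^2$ term. Among classes with finite $s$, losing no true positives at all is possible with $o(M)$ labels if and only if any two sets are nested or disjoint.
2. We find the label complexity when the constraint has slack. In the worst case, adaptivity gains only logarithmic factors (Theorem 1a).
3. We find the gain from adaptivity when the best set has constant recall. It can be as large as $1/\epsilon^2$, up to logarithms (Theorem 1b).

### 1.1 Pool-Based FDR Control

The pool is $[n]$. A query to item $i$ returns an independent $\mathrm{Ber}(\eta_i)$ label, where $\eta\in[0,1]^n$ is unknown. This is **stochastic noise**, and the special case $\eta\in\{0,1\}^n$ is **persistent noise**. Write $\eta(A)=\sum_{i\in A}\eta_i$ for the true positives of $A$, and put $P=\eta([n])$ and $p=1-\alpha$. A set $A$ is *controlled* if $\eta(A)\ge p|A|$, that is, if its FDR is at most $\alpha$.

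The class $\Pi\subseteq2^{[n]}$ contains $\emptyset$ and at least one other set. Nothing is assumed about its relation to $\eta$. Let $\pi^*$ be a controlled member of $\Pi$ with the most true positives. Put $TP^*=\eta(\pi^*)$ and $\Pi_m=\{\pi\in\Pi:|\pi|\le m\}$. Note that $|\pi^*|\le TP^*/p$.

> **Problem 1 (Control with slack).** Return $S\subseteq[n]$ with $\eta(S)\ge(1-\epsilon)p|S|$ and $\eta(S)\ge(1-\epsilon)TP^*$.

> **Problem 2 (Exact control).** Under persistent noise, return a controlled $S\subseteq[n]$ with $\eta(S)\ge(1-\epsilon)TP^*$.

Problem 2 needs both persistence and the freedom to leave $\Pi$. To see this, take $\Pi=\{\emptyset,[n]\}$. Under stochastic noise, no finite budget separates $\eta\equiv p$ from all smaller constant vectors. Under persistent noise, an answer inside $\Pi$ decides whether at least $pn$ of $n$ bits are one, which takes $\Omega(n)$ queries.

Three dimensions of $\Pi$ appear in the results.

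- The **star number** $s$, centered at $\emptyset$, is the largest $k$ for which there are distinct items $i_1,\dots,i_k$ and sets $\pi_1,\dots,\pi_k\in\Pi$ with $\pi_j\cap\{i_1,\dots,i_k\}=\{i_j\}$.
- The **sunflower number** $c$ is the largest $k\ge2$ for which there are distinct items $i_0,\dots,i_k$ and sets with $\pi_j\cap\{i_0,\dots,i_k\}=\{i_0,i_j\}$ for $j=1,\dots,k$. If there is no such $k$, then $c=0$. This happens exactly when any two sets are nested or disjoint.
- The **VC dimension** is $d$.

Both $c$ and $d$ are at most $s$. Thresholds have $s=1$ and $c=0$. The clusters of a hierarchy with $k$ leaves have $s=k$ and $c=0$. Monotone rules on a partial order of width $w$ have $s=d=w$.

A hypothesis class $\mathcal H\subseteq2^{\mathcal X}$ and a pool $x_1,\dots,x_n\in\mathcal X$, with repeats allowed, induce $\Pi=\{\{i:x_i\in h\}:h\in\mathcal H\}$. The dimensions of $\Pi$ are at most those of $\mathcal H$. Our upper bounds use the dimensions of $\Pi$, and our lower bounds use those of $\mathcal H$. We say that $\mathcal H$ *requires* $T$ labels if, on some pool, no algorithm with a budget below $T$ succeeds with probability $0.9$ for every admissible $\eta$. Constants may depend on $\alpha\in(0,1)$ but not on the class.

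## 2 Related Work

**Active FDR control.** Bennett et al. [1] select a classifier under a precision constraint. Jain and Jamieson [9] connect this problem to combinatorial bandits and prove bounds in terms of gaps and local VC dimensions. Camilleri et al. [4] give gap-dependent bounds for unknown linear constraints. These works choose a member of the class, and do not determine the minimax rate of a given class. Kang et al. [10] threshold a score to meet a precision target and add the queried positives to the output. Theorem 2 determines how much edits of this kind can achieve.

**Active classification.** The star number is due to Hanneke and Yang [7], whose minimax theory is the model for ours. Katz-Samuels et al. [11] use experimental design in the pool-based setting. Hanneke [6] removes the disagreement coefficient from the leading term of agnostic active learning by isolating a region of high variance. We borrow that idea in Theorem 1b, where we find the region by a search over unions of sets.

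**Sparsification.** In constraint satisfaction, $s$ is called non-redundancy [2]. Brakensiek and Guruswami [3] show that $\tilde O(s/\epsilon^2)$ weighted items preserve the size of every set in a family; see also Lovett, Meka and Wang [12]. Their proof uses the entropy method of Gilmer [5] and Sawin [13]. Lemmas 3 and 4 below are versions of the entropy and decomposition results of [3]. We include short proofs, and use them to obtain confidence bounds for unknown labels.

## 3 FDR Control with Slack

All our algorithms use the following non-adaptive estimator.

**Lemma 1.** *Let $\mathcal F$ be a family of sets of size at most $m$ with star number at most $s$, and let $\gamma>0$. There is a non-adaptive procedure $\mathrm{Estimate}(\mathcal F,\gamma)$ that outputs weights $\hat\eta_i\ge0$ such that, with probability at least $1-\delta$, it uses $\tilde O(1+sm/\gamma)$ labels and*
$$|\hat\eta(D)-\eta(D)|\le\sqrt{\gamma\,\eta(D)}+\gamma\tag{1}$$
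*for all $D=A\setminus A'$ with $A,A'\in\mathcal F\cup\{\emptyset\}$. Here $\tilde O$ hides a fixed power of $\log(2\min\{n,sm\}/\delta)$.*

A union bound over $\mathcal F$ would multiply the cost by $\log|\mathcal F|$. Instead, the procedure splits the items into layers so that larger layers carry fewer distinct traces of $\mathcal F$, and samples each layer at its own rate.

> **Algorithm 1: FDR control with slack**
>
> Put $\xi=\epsilon/40$. For $m=n/p,\ n/(2p),\dots$, while $m\ge1$:
>
> 1. Obtain a family $\mathcal F\subseteq\Pi_m$ and estimates $\hat\eta$.
>    - *Non-adaptive version.* Let $\mathcal F=\Pi_m$ and $\hat\eta=\mathrm{Estimate}(\Pi_m,\xi^2pm)$. The labels for all $m$ are requested in advance.
>    - *Adaptive version* (Appendix B). Find a few positives, and let $\mathcal F$ be the sets in $\Pi_m$ containing one of them. Isolate regions where positives are dense, and sample each region at a rate matched to its density.
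> 2. Say that $\pi\in\mathcal F$ *passes* if $\hat\eta(\pi)\ge\max\{pm/4,\ (1-\epsilon/2)p|\pi|\}$. If any set passes, return the passing set with the largest estimate.
>
> Return $\emptyset$.

**Theorem 1.** *Let $\epsilon\in(0,1]$. Under stochastic noise, with probability at least $1-\delta$, each version of Algorithm 1 solves Problem 1 with a member of $\Pi$, within the following number of labels. Here $\tilde O$ hides a fixed power of $\log(2n/(p\epsilon\delta))$.*

*(a) The non-adaptive version uses $\tilde O\big(s/(p\epsilon^2)\big)$ labels. Every class requires $\Omega(s/\epsilon^2)$ labels, even for adaptive algorithms.*

*(b) If $TP^*\ge rP$ for some $r\in(0,1]$, which need not be known, the adaptive version uses*
$$\tilde O\Big(\frac1p\Big(s+\frac{c}{r\epsilon}+\frac{d}{r\epsilon^2}\Big)\Big)$$
*labels. Under the promise $TP^*\ge P/2$, every class requires $\Omega(s+c/\epsilon+\lfloor d/2\rfloor/\epsilon^2)$ labels. Under the same promise, non-adaptive algorithms require $\Omega(s/\epsilon^2)$ labels if $s\ge2$.*

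*The lower bounds hold for finite $s$ and $\epsilon\le\epsilon_0(\alpha)$, on pools of size $O(s^2/\epsilon^3)$, with persistent labels and arbitrary outputs.*

The three terms in (b) pay for three tasks: finding a positive in $\pi^*$, searching the ways to extend a shared core, and deciding between sets whose precisions are close.

**Comparison with previous results.** When the FDR gaps are at least $\epsilon$, bounding the FDR term of [9] by Lemma 2(b) gives $\tilde O(sd/\epsilon^2)$. Part (a) has no factor $d$ and needs no gaps. It also shows that the exponential saving over uniform sampling on thresholds is available to a fixed design. For $s\ge2$ disjoint sets and constant recall, adaptivity improves $\tilde\Theta(s/\epsilon^2)$ to $\tilde O(s+1/\epsilon^2)$. If $s(\mathcal H)=\infty$, Appendix D.1 gives pools of every size $n$ that require $0.8n$ labels.

## 4 Exact FDR Control

Now assume persistent noise and a known integer $M\ge\max\{1,TP^*\}$. Algorithm 2 first finds a set that is almost controlled and almost optimal. It then adds known positives to cover the possible loss, and deletes known negatives to cover the possible violation.

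The subroutine $\mathrm{Collect}(D,k)$ queries $D$ in random order until it has $\lfloor k\rfloor$ positives or exhausts $D$, and returns the positives found. In both algorithms, each random step runs with failure probability $\delta'$, equal to $\delta$ divided by a polylogarithmic bound on the number of steps. Put $\Lambda=\log(e/\delta')$.

> **Algorithm 2: Exact FDR control**
>
> Start with $m=M/p$.
>
> 1. **Locate.** If $pm<1$, return $\emptyset$. Otherwise put
> $$\Delta=\min\{s^{1/3}m^{2/3},\ pm/100\},\qquad\hat\eta=\mathrm{Estimate}\big(\Pi_m,\Delta^2/(4m)\big),$$
> $$\mathcal A=\{\pi\in\Pi_m:\hat\eta(\pi)\ge p|\pi|-\Delta\}.$$
> Let $\pi_1$ maximize $\hat\eta$ over $\mathcal A$, breaking ties toward larger sets. If $\hat\eta(\pi_1)<pm/4$, halve $m$ and repeat this step.
> 2. **Add positives.** Use the first case that applies.
>    - (a) Some $\pi_2\in\Pi_m$ has $\hat\eta(\pi_2\setminus\pi_1)\ge pm/10$. Put $\hat\pi=\pi_1$ and $Q=\mathrm{Collect}(\pi_2\setminus\pi_1,2\Delta)$.
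>    - (b) $c=0$. Put $\hat\pi=\pi_1$ and $Q=\emptyset$.
>    - (c) Otherwise, draw $\lceil10\Lambda/p\rceil$ independent uniform items of $\pi_1$, and let $\mathcal A'$ be the sets in $\mathcal A$ containing one of them. Put $g=\epsilon pm/5$, $\gamma=\min\{g/100,\sqrt{cg}\}$ and $\tilde\eta=\mathrm{Estimate}(\mathcal A',\gamma)$. Over $\mathcal A'$, let $\hat\pi$ maximize $\tilde\eta(\pi)$ and then let $\pi'$ maximize $\tilde\eta(\pi\setminus\hat\pi)$. Put $k=3\sqrt{\gamma\,\tilde\eta(\pi'\setminus\hat\pi)}+6\gamma$. Take $Q=\mathrm{Collect}(\pi'\setminus\hat\pi,k)$ if $k>g$, and $Q=\emptyset$ otherwise.
> 3. **Delete negatives.** Query $\big\lceil8\Lambda\lceil2\Delta/p\rceil/\alpha\big\rceil$ distinct random items of $\hat\pi$, or all of $\hat\pi$ if it is smaller. Return $\hat\pi\cup Q$ without the negatives found.

**Theorem 2.** *Let $\epsilon\in(0,1/2]$ and*
$$T^*=s+s^{1/3}M^{2/3}+\sqrt{\frac{cM}{\epsilon}}+\frac c\epsilon .$$
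*With probability at least $1-\delta$, Algorithm 2 solves Problem 2 using $\tilde O(T^*)$ labels, where $\tilde O$ hides a fixed power of $\log(2sM/\delta)$. Conversely, if $\epsilon\ge1/M$, every class with finite $s$ requires $\Omega(T^*)$ labels under the promise $TP^*\le M$, on pools of size at most $sM$.*

*If $c=0$, both statements hold for all $\epsilon\in[0,1/2]$, with $T^*=s+s^{1/3}M^{2/3}$.*

The bound $M$ can be learned first. Theorem 1a with $\epsilon=1/2$ uses $s\cdot\mathrm{polylog}(n/\delta)$ labels and returns a set $\pi$ with $TP^*\le2|\pi|\le4P/p$.

**The cost of the constraint.** Estimating every set to within $\Delta$ costs about $sM^2/\Delta^2$ labels. Deleting enough negatives to cover that error costs about $\Delta$. The two balance at $s^{1/3}M^{2/3}$, as in an explore-then-commit rule.

**The cost of the true positives.** Suppose the competitors of $\hat\pi$ have at most $a$ positives outside it. Small $a$ makes comparisons accurate, and large $a$ makes new positives cheap to collect. Balancing these effects at the worst value of $a$ gives $\sqrt{cM/\epsilon}$. Only competitors that overlap the current set are troublesome, which is why $c$ replaces $s$.

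**Losing nothing.** If $c\ge2$, taking $\epsilon=1/M$ shows that a controlled set with $\eta(S)\ge TP^*$ requires $\Omega(cM)$ labels. If $c=0$, it takes only $\tilde\Theta(s+s^{1/3}M^{2/3})$.

**One-dimensional thresholds.** For every labeling of a line of $n$ items, $\tilde O(n^{2/3})$ labels produce a controlled set with at least as many true positives as the best controlled threshold. The exponent is optimal. Naming that threshold takes $\Omega(n)$ labels in the worst case.

**Implementation and limits.** Given $s$ and $c$, Algorithm 2 and the non-adaptive Algorithm 1 run in time polynomial in $n$, $|\Pi|$ and the number of labels. The adaptive Algorithm 1 searches over unions and may take exponential time. We have not optimized the logarithms, and we do not determine the optimal dependence on $\alpha$ or on small $r$.

## A Confidence Bounds

Write $\mathcal F^\cup$ for the family of all unions of members of $\mathcal F$. Passing to a subfamily, or to traces on a subset, cannot increase the star number.

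**Lemma 2.** *Let $\mathcal F$ be a family on $N$ items with star number at most $s$.*

*(a) $\mathcal F^\cup$ has star number at most $s$, and $|\mathcal F^\cup|\le(N+1)^s$.*

*(b) If all members have size at most $m$, then $|\bigcup\mathcal F|\le sm$.*

*(c) For $Z\subseteq[n]$, the sets of $\Pi$ that meet $Z$ have star number at most $|Z|\max\{c,1\}$.*

**Proof.** (a) If a union meets a set of items in exactly one item, then so does one of its constituents, in the same item. This gives the first claim. The second follows from Sauer's lemma, since VC dimension is at most the star number.

(b) In a minimal subfamily covering $\bigcup\mathcal F$, each set has a private item. So that subfamily has at most $s$ sets.

(c) Consider a star of size $k\ge2$ whose sets all contain $z$. Then $z$ is not one of its items, and taking $i_0=z$ shows $k\le c$. Now split any star according to an element of $Z$ in each of its sets. ∎

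In the next two lemmas, $\mathcal F$ is a family on $[N]$ with $N\ge2$ and star number at most $s$, where $s\ge1$. Put $W=16s\log^2(N+1)$. Logarithms are natural.

**Lemma 3.** *If $A$ is a random member of $\mathcal F$ and $\mathbb P(i\in A)\le\theta$ for all $i$, then its entropy satisfies $H(A)\le W\theta+1$.*

**Proof.** The case $\theta=0$ is trivial, and $\theta\ge1/2$ follows from Lemma 2(a). Otherwise let $k=\lceil1/\theta\rceil$, and let $B$ be the union of independent copies $A_1,\dots,A_k$ of $A$. Put
$$u_{ji}=\mathbb P\big(i\in A_j\mid A_j\cap[i-1]\big),\qquad v_i=\prod_j(1-u_{ji}).$$
For fixed $i$, the $u_{ji}$ are i.i.d. with mean at most $\theta$. The binary entropy satisfies $h(x)\ge2x(1-x)$. By the chain rule, and because conditioning reduces entropy,
$$H(B)\ge\sum_i\mathbb E\,h(v_i)\ge2\sum_i\mathbb E[v_i(1-v_i)].$$
We have $1-v_i\ge\sum_ju_{ji}\prod_{l\ne j}(1-u_{li})$. Independence and Jensen's inequality therefore give
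$$\mathbb E[v_i(1-v_i)]\ge k(1-\theta)^{2(k-1)}\,\mathbb E[u_{1i}(1-u_{1i})]\ge\frac{\mathbb E[u_{1i}(1-u_{1i})]}{16\theta}.$$
Since $B\in\mathcal F^\cup$, Lemma 2(a) yields
$$V:=\sum_i\mathbb E[u_{1i}(1-u_{1i})]\le8\theta s\log(N+1).$$
For $y=\min\{x,1-x\}$, the inequality $\log z\le z-1$ gives
$$h(x)\le y\log(1/y)+y\le y\log N+1/N\le2x(1-x)\log N+1/N.$$
Hence $H(A)=\sum_i\mathbb E\,h(u_{1i})\le2V\log N+1\le W\theta+1$. ∎

**Lemma 4.** *Suppose all members of $\mathcal F$ have size at most $m$. For $\beta\in(0,1]$ there is a set $I$ with $|I|\le\lceil(2W/\beta)\log N\rceil$ such that $\mathcal F_I=\{A\setminus I:A\in\mathcal F\}$ has at most $e^{\beta m+2}$ distinct members.*

**Proof.** Put $\Phi(I)=\sum_{A\in\mathcal F_I}e^{\beta|A|}$ and $x(I)=\log\Phi(I)-\beta m-1$. Start from $I=\emptyset$, where $x\le N$.

Suppose $x(I)>1$. The distribution on $\mathcal F_I$ proportional to $e^{\beta|A|}$ has entropy $\log\Phi-\beta\,\mathbb E|A|\ge x+1$. By Lemma 3, some item has probability $\theta\ge x/W$ under it. Adding this item to $I$ multiplies $\Phi$ by at most
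$$1-\theta(1-e^{-\beta})\le e^{-\beta\theta/2}.$$
So $x$ falls to at most $(1-\beta/(2W))x$. Within the stated number of steps $x\le1$, and then $|\mathcal F_I|\le\Phi(I)\le e^{\beta m+2}$. ∎

To *sample a region at rate $\lambda$* means to query each of its items an independent $\mathrm{Poisson}(\lambda)$ number of times. We let $\hat\eta_i$ be the number of ones seen at $i$, divided by $\lambda$. For a fixed subset $D$ of the region, $\lambda\hat\eta(D)$ is Poisson with mean $\lambda\eta(D)$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$|\hat\eta(D)-\eta(D)|\le\sqrt{2\eta(D)x/\lambda}+x/(3\lambda).\tag{2}$$
It also shows that a Poisson variable of mean $\mu$ is at most $2\mu+x$ with probability at least $1-e^{-x}$. So it suffices to bound expected numbers of queries.

**Proof of Lemma 1.** Add $\emptyset$ to $\mathcal F$. Let $U=\bigcup\mathcal F$ and $N=\max\{2,|U|\}$. By Lemma 2(b), $|U|\le sm$. We may assume $1\le m\le N$.

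Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, take $I_j\subseteq U$ from Lemma 4 with $\beta=2^{-j}$, so that $|I_j|=\tilde O(2^js)$. Put $I_{J+1}=U$, and partition $U$ into layers $L_j=I_j\setminus\bigcup_{l<j}I_l$.

Let $K_j$ be the number of traces of $\mathcal F$ on $L_j$. We have $K_0\le(N+1)^m$. For $j\ge1$, the layer $L_j$ is disjoint from $I_{j-1}$, so $\log K_j\le2^{1-j}m+2$. Thus
$$\sum_j|L_j|\log K_j\le|I_0|\,m\log(N+1)+\sum_{j=1}^J|I_j|\,2^{1-j}m+3|U|=\tilde O(sm).$$

Put $x_j=\log(4(J+2)K_j^2/\delta)$, and sample $L_j$ at rate $2(J+2)x_j/\gamma$. The expected number of queries is $\tilde O(sm/\gamma)$. There are at most $K_j^2$ possibilities for $D\cap L_j$. By (2), with probability at least $1-\delta/2$, each has error at most
$$\sqrt{\frac{\gamma\,\eta(D\cap L_j)}{J+2}}+\frac{\gamma}{J+2}.$$
Summing over the $J+2$ layers and applying Cauchy–Schwarz gives (1). The remaining $\delta/2$ covers the number of queries. ∎

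## B Proof of the Upper Bounds in Theorem 1

**Step 1: Correctness.** We maintain the invariant $TP^*\le pm$. It holds initially and implies $\pi^*\in\Pi_m$. Suppose that at each scale

- $|\hat\eta(\pi)-\eta(\pi)|\le\xi(\eta(\pi)+pm)$ for all $\pi\in\mathcal F$, and
- $\pi^*\in\mathcal F$ if $TP^*\ge pm/5$.

Any set in $\mathcal F$ with $\eta(\pi)\ge pm/5$ then has relative error at most $6\xi=0.15\epsilon$. A passing set has $(1+\xi)\eta(\pi)\ge(1/4-\xi)pm$, so $\eta(\pi)\ge pm/5$. It follows that
$$\eta(\pi)\ge\frac{1-\epsilon/2}{1+0.15\epsilon}\,p|\pi|\ge(1-\epsilon)p|\pi|.$$

Suppose the algorithm returns $\hat\pi$ at this scale. If $TP^*<pm/5$, then $\eta(\hat\pi)\ge TP^*$. Otherwise $\hat\eta(\pi^*)\ge(1-0.15\epsilon)TP^*$, so either $\pi^*$ passes or $\hat\eta(\pi^*)<pm/4$. In both cases $\hat\eta(\hat\pi)\ge\hat\eta(\pi^*)$, which gives $\eta(\hat\pi)\ge(1-\epsilon)TP^*$.

If $TP^*\ge pm/2$, then $\pi^*$ passes. So when nothing passes, the invariant holds at $m/2$. If $m$ falls below one, then $\pi^*=\emptyset$ and the output is correct.

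**Step 2: The non-adaptive version.** With $\gamma=\xi^2pm$, the right side of (1) is at most
$$\xi\eta(\pi)+\gamma/(4\xi)+\gamma\le\xi(\eta(\pi)+pm).$$
Each of the $O(\log(2n/p))$ scales costs $\tilde O(s/(p\epsilon^2))$ labels.

**Step 3: Isolating the positives.**

**Lemma 5.** *Let $\mathcal F$ have star number at most $\sigma$ and sets of size at most $m$, where $\sigma,m\ge1$. For $q\in(0,1]$, with probability at least $1-\delta$, one can use $\tilde O(\sigma/q)$ labels to find a set $R$ with $|R|\le P/q$ and $\eta(\pi\setminus R)\le3qm$ for all $\pi\in\mathcal F$.*

**Proof.** Let $K\ge1$ be the least integer with $2^Kmq\ge n$. Put $u=q/K$, $\ell_k=2^{K-k}m$ and $a_k=q+2ku$. For $k=0,\dots,K$ we maintain $\eta(R)\ge q|R|$ and
$$\eta(A\setminus R)\le a_k\ell_k\quad\text{for all }A\in\mathcal F^\cup\text{ with }|A|\le\ell_k.\tag{3}$$
At $k=0$ this holds with $R=\emptyset$. At $k=K$ it proves the lemma.

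Given (3), let $\ell=\ell_k/2$. Apply Lemma 1 with fresh samples to
$$\{A\setminus R:A\in\mathcal F^\cup,\ |A|\le\ell\},\qquad\gamma=\frac{u^2\ell}{24q}.$$
By Lemma 2(a), this costs $\tilde O(\sigma K^2/q)$ labels. By (3), each set in the family has at most $6q\ell$ true positives, so all errors are at most $u\ell$. Let $\hat A$ maximize $\hat\eta(A\setminus R)$.

If the maximum is at most $(a_k+u)\ell$, then (3) holds at $k+1$ with $R$ unchanged. Otherwise $\eta(\hat A\setminus R)\ge a_k\ell\ge q|\hat A|$, and we add $\hat A$ to $R$. For any $A\in\mathcal F^\cup$ of size at most $\ell$, apply (3) to $A\cup\hat A$ to get
$$\eta\big(A\setminus(R\cup\hat A)\big)=\eta\big((A\cup\hat A)\setminus R\big)-\eta(\hat A\setminus R)\le2a_k\ell-a_k\ell\le a_{k+1}\ell.\qquad∎$$

**Step 4: The adaptive version.** At every scale visited, the invariant gives $P\le pm/r$.

First sample $\bigcup\Pi_m$ at rate $5\Lambda/(pm)$. By Lemma 2(b), this costs $\tilde O(s/p)$ labels. Let $Z$ be the items that return a one. The number of ones is Poisson with mean at most $5\Lambda/r$, so $|Z|=\tilde O(1/r)$. If $TP^*\ge pm/5$, then $Z$ misses $\pi^*$ with probability at most $e^{-\Lambda}$. Let $\mathcal F$ be the sets of $\Pi_m$ that meet $Z$. By Lemma 2(c), its star number is $\tilde O((c+1)/r)$.

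Next let $q_j=2^{-j}$, and let $J$ be the least integer with $q_J\le\xi p/6$. Apply Lemma 5 with each $q_j$, $1\le j\le J$, to obtain $R_j$. This costs $\tilde O((c+1)/(rp\epsilon))$ labels.

The regions $R_j'=R_j\setminus\bigcup_{l<j}R_l$ are disjoint. Every $\pi\in\mathcal F$ has $\eta(\pi\cap R_j')\le6q_jm$, and has at most $\xi pm/2$ true positives outside all the regions. Put
$$t=\frac{\xi pm}{2J},\qquad x=\log\frac{2J|\Pi|}{\delta'}.$$
Sauer's lemma gives $x=\tilde O(d)$. Sample $R_j'$ afresh at rate $48q_jmx/t^2$, and put $\hat\eta_i=0$ outside the regions. Since $t\le6q_jm$, inequality (2) bounds the error on every $\pi\cap R'_j$ by $t$. The total error is at most $Jt+\xi pm/2=\xi pm$, as Step 1 requires.

Since $|R'_j|\le P/q_j$, this last stage has expected cost at most
$$\frac{48JPmx}{t^2}=\frac{192J^3Px}{\xi^2p^2m}=\tilde O\Big(\frac{d}{rp\epsilon^2}\Big).$$
Sum over the scales, using $d\ge1$ to absorb the term $1/(rp\epsilon)$. ∎

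## C Proof of the Upper Bound in Theorem 2

The Chernoff bound holds for sampling without replacement [8]. So for an integer $j\ge1$, a hypergeometric variable with mean at least $8j\Lambda$ is at least $j$ with probability at least $1-\delta'$. In particular, if $\eta(D)\ge k$, then with this probability
$$\mathrm{Collect}(D,k)\ \text{ uses }\ O\big(\Lambda k|D|/\eta(D)\big)\text{ labels}.\tag{4}$$
We work on the event that every random step succeeds.

**Step 1: Locate.** We maintain $TP^*\le pm$. By (1), every estimate of a set in $\Pi_m$, or of a difference of two such sets, has error at most $\Delta$. Hence $\pi^*\in\mathcal A$, and
$$p|\pi|-\eta(\pi)\le2\Delta\ \text{ for all }\pi\in\mathcal A,\qquad TP^*\le\eta(\pi_1)+2\Delta.\tag{5}$$
If $m$ is halved, then $TP^*\le pm/4+\Delta\le pm/2$, so the invariant persists. If $pm<1$, the integer $TP^*$ is zero and $\emptyset$ is correct. Otherwise the step ends with $\eta(\pi_1)\ge0.24\,pm$.

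There are $O(\log2M)$ scales, each costing
$$\tilde O(sm^2/\Delta^2)=\tilde O(s+s^{1/3}m^{2/3}).$$

**Step 2: Add positives.** We show that $\eta(\hat\pi\cup Q)\ge(1-\epsilon)TP^*$.

In case (a), $\eta(\pi_2\setminus\pi_1)\ge0.09\,pm\ge2\Delta$. By (4), collecting $Q$ costs $\tilde O(\Delta)$ labels. By (5), the integer $TP^*-\eta(\pi_1)$ is at most $\lfloor2\Delta\rfloor=|Q|$. So $\eta(\hat\pi\cup Q)\ge TP^*$.

If (a) does not apply, then $\eta(\pi^*\setminus\pi_1)\le0.11\,pm$. Therefore
$$TP^*>\eta(\pi_1)\quad\Longrightarrow\quad|\pi^*\cap\pi_1|\ge pm/10.\tag{6}$$

In case (b), suppose $TP^*>\eta(\pi_1)$. By (6) the two sets intersect, so they are nested, and necessarily $\pi^*\supsetneq\pi_1$. The weights $\hat\eta_i$ are nonnegative, so this contradicts the choice of $\pi_1$. Thus $\eta(\hat\pi)\ge TP^*$. Cases (a) and (b) do not use $\epsilon$, which gives the claim for $c=0$.

In case (c), let $\pi^\circ$ maximize $\eta$ over $\mathcal A'$. This family contains $\pi_1$. If $TP^*>\eta(\pi_1)$, then by (6) it also contains $\pi^*$, except with probability $e^{-\Lambda}$. Hence $\eta(\pi^\circ)\ge\max\{TP^*,pm/5\}$. As $g=\epsilon pm/5$, it suffices to show
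$$\eta(\hat\pi\cup Q)\ge\eta(\pi^\circ)-g.$$

Put $a=\eta(\pi^\circ\setminus\hat\pi)$, $b=\eta(\hat\pi\setminus\pi^\circ)\le a$ and $w=\tilde\eta(\pi'\setminus\hat\pi)$. Inequality (1) implies
$$\tfrac12\eta(D)-2\gamma\le\tilde\eta(D)\le\tfrac32\eta(D)+2\gamma.$$
With the choice of $\pi'$, this gives
$$a\le2w+4\gamma,\qquad\eta(\pi'\setminus\hat\pi)\ge\tfrac23(w-2\gamma).$$
By the choice of $\hat\pi$, we have $\tilde\eta(\pi^\circ\setminus\hat\pi)\le\tilde\eta(\hat\pi\setminus\pi^\circ)$. Applying (1) to both sides,
$$\eta(\pi^\circ)-\eta(\hat\pi)=a-b\le2\sqrt{\gamma a}+2\gamma\le3\sqrt{\gamma w}+6\gamma=k.$$

If $k\le g$, we are done. Otherwise $k>100\gamma$, which forces $w\ge900\gamma$. Then
$$k\le4\sqrt{\gamma w}\le w/2\le\eta(\pi'\setminus\hat\pi).$$
So $\mathrm{Collect}$ returns $\lfloor k\rfloor$ positives outside $\hat\pi$, and these cover the integer loss $a-b$. Since $w\ge k^2/(16\gamma)$ and $k>g$, its cost by (4) is $\tilde O(km/w)=\tilde O(\gamma m/g)$.

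By Lemma 2(c), $\mathcal A'$ has star number $\tilde O(c)$. The total cost of case (c) is therefore
$$\tilde O\Big(\frac{cm}{\gamma}+\frac{\gamma m}{g}\Big)=\tilde O\Big(\frac{cm}{g}+m\sqrt{\frac cg}\Big)=\tilde O\Big(\frac c\epsilon+\sqrt{\frac{cM}\epsilon}\Big).$$

**Step 3: Delete negatives.** This step costs $\tilde O(1+\Delta)$ labels and removes no positives. Consider the deficit $p|S|-\eta(S)$. Adding a positive lowers it, and deleting a negative lowers it by $p$.

If $\hat\pi$ is controlled, or is queried in full, the output is controlled. Otherwise more than an $\alpha$ fraction of $\hat\pi$ is negative, so the sample contains at least $\lceil2\Delta/p\rceil$ negatives. Since $\hat\pi\in\mathcal A$, its deficit is at most $2\Delta$ by (5). The output is again controlled. ∎

## D Proofs of the Lower Bounds

A *block* consists of copies of one point of $\mathcal X$, so every member of $\Pi$ is a union of blocks. Labels are drawn once and then persist. The algorithm has budget $T$, and its transcript includes its internal randomness and output. We write $C$ for a sufficiently large constant depending on $\alpha$. Two standard facts are used.

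First, suppose the labels are independent with means $\nu_i$. Given the transcript, the unqueried labels keep this law. If $D$ is a set of unqueried items determined by the transcript, Chebyshev's inequality gives
$$\mathbb P\Big(\eta(D)\le\nu(D)+10\sqrt{\nu(D)}\Big)\ge0.99.\tag{7}$$

Second, fix $k$ blocks and hold any other labels fixed. Under $\mathbb P_0$, the labels in these blocks are i.i.d. $\mathrm{Ber}(q)$. Under $\mathbb P_j$, block $j$ has $\mathrm{Ber}(q')$ labels instead. The laws of the transcript satisfy
$$\Big(\frac1k\sum_{j=1}^k\mathrm{TV}(\mathbb P_0,\mathbb P_j)\Big)^2\le\frac{T(q'-q)^2}{2kq'(1-q')}.\tag{8}$$
Indeed, $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\mathbb E_0[T_j]\,\mathrm{kl}(q,q')$, where $T_j$ counts the distinct items queried in block $j$. Now use $\mathrm{kl}(q,q')\le(q'-q)^2/(q'(1-q'))$, Pinsker's inequality and Jensen's inequality.

### D.1 Finding a Positive

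Take one copy of each point of a star of size $s$. If all labels are zero, the only valid output is $\emptyset$. If only item $j$ is positive, then $TP^*=P=1$ and the output must be nonempty. The two runs agree until $j$ is queried. So under the zero labeling, each item is queried with probability at least $0.8$.

Hence $T\ge0.8s$ in both problems, under either promise.

### D.2 Certifying the Constraint

**Lemma 6.** *Let $\theta\le\alpha/2$ and $b\ge Cs/\theta^3$, and take $s$ blocks of size $b$ on a star. Suppose that whenever $TP^*\le2b$, an algorithm returns with probability at least $0.9$ a set with $\eta(S)\ge(1-\theta/2)p|S|$ and $\eta(S)\ge TP^*/2$. Then $T>\alpha s/(10\theta^2)$.*

**Proof.** Suppose not, and take $q=p(1-\theta)$ and $q'=p(1+\theta)$. Under each of $\mathbb P_0,\dots,\mathbb P_s$, all block sums are within $\theta pb/4$ of their means with probability at least $0.99$. This follows from Chebyshev's inequality and a union bound.

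On this event under $\mathbb P_j$, block $j$ is controlled and has at most $pb+5\theta pb/4$ positives. Every other block has at most $pb-3\theta pb/4$. So a controlled member of $\Pi$ contains at most two blocks, and $pb\le TP^*\le2b$. It follows that $\mathbb P_j(|S|\ge pb/2)\ge0.89$.

On the same event under $\mathbb P_0$, we have $TP^*=0$, so the guarantee applies. If $|S|\ge pb/2$ and the event in (7) holds for the unqueried part of $S$, then
$$\eta(S)\le T+p(1-\theta)|S|+10\sqrt{|S|}<(1-\theta/2)p|S|.$$
The last step uses $T\le\theta b/C$ and $b\ge C/\theta^2$. Such an output is invalid, so $\mathbb P_0(|S|\ge pb/2)\le0.12$.

The left side of (8) is thus at least $0.77^2$. The right side is at most $4T\theta^2/(\alpha s)\le0.4$, a contradiction. ∎

For Theorem 1a, take $\theta=2\epsilon$ and $b=\lceil Cs/\theta^3\rceil$.

For Theorem 2, take $b=\lfloor M/2\rfloor$ and $\theta=(Cs/b)^{1/3}$. This gives $T=\Omega(s^{1/3}M^{2/3})$ for every $\epsilon\in[0,1/2]$. If $b=0$ or $\theta>\alpha/2$, then $M=O(s)$, and Section D.1 gives the same bound.

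### D.3 Choosing Between Close Blocks

**Lemma 7.** *Let $\epsilon\le\alpha/200$ and $b\ge C/\epsilon^2$. Suppose the pool contains $k$ pairs of blocks of size $b$, and every union of one block from each pair belongs to $\Pi$. In each pair, independently choose a uniformly random good block. Draw independent labels with mean $p(1+\epsilon)$ on good blocks, $p(1-100\epsilon)$ on their partners, and zero elsewhere. If an algorithm with $T\le\epsilon pkb/2$ solves Problem 1 under the promise $TP^*\ge P/2$, it makes $\Omega(k/\epsilon^2)$ queries to these blocks in expectation.*

**Proof.** Put $N=kb$. By Chebyshev's inequality, with probability at least $0.98$ the good blocks contain at least $pN$ positives and their partners contain at most $pN$. Then $TP^*\ge\max\{pN,P/2\}$.

Let $G$ and $B$ count the items of $S$ in good blocks and in their partners. By (7), with probability at least $0.99$,
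$$\eta(S)\le p(1+\epsilon)G+p(1-100\epsilon)B+\epsilon pN,$$
since $T+10\sqrt{2N}\le\epsilon pN$. For a valid output, the condition $\eta(S)\ge(1-\epsilon)p(G+B)$ gives $99B\le2G+N\le3N$. The condition $\eta(S)\ge(1-\epsilon)pN$ then gives $G\ge0.95N$. So $B+(N-G)\le0.1N$ with probability at least $0.87$.

In each pair, guess that the block with the larger intersection with $S$ is good. A wrong guess contributes at least $b$ to $B+(N-G)$. The expected fraction of wrong guesses is therefore at most $0.23$.

Let $v_j$ be the total variation distance between the laws of the transcript given the two choices in pair $j$. Guess $j$ is wrong with probability at least $(1-v_j)/2$, so the average of the $v_j$ is at least $0.54$. Pinsker's inequality, convexity of relative entropy and the chain rule give $v_j^2=O(\epsilon^2\,\mathbb E[T_j])$, where $T_j$ counts queries in pair $j$. Summing over $j$ proves the claim. ∎

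For the VC term of Theorem 1b, assume $d\ge2$. Take $k=\lfloor d/2\rfloor$ pairs on a shattered set, with $b=\lceil C/\epsilon^3\rceil$. Either $T>k/\epsilon^2$, or Lemma 7 applies. In both cases $T=\Omega(k/\epsilon^2)$.

For the non-adaptive bound, take $s$ blocks of size $\lceil Cs/\epsilon^3\rceil$ on a star, and assume $T\le s/\epsilon^2$. Some two blocks receive at most $2T/s$ queries in expectation, whatever the labels. Lemma 7 for that single pair gives $T=\Omega(s/\epsilon^2)$.

### D.4 Extending a Shared Core

Let $c\ge2$. Choose a block size $b$ and numbers $q\ge0$ and $g>0$ such that
$$q':=q+\frac gb\le\frac p{100},\qquad g\ge C\max\{1,\epsilon b\},\qquad qb\le\frac{g^2}{C},\qquad\text{and }\ q=0\ \text{ or }\ c\le\frac bC.\tag{9}$$
On a sunflower of size $c$, take a core $A$ of $a=\lceil(p-q)b/\alpha\rceil$ copies of the common point, all labeled one. Take blocks $B_1,\dots,B_c$ of size $b$ on the other points. Then every $A\cup B_j$ belongs to $\Pi$, and $a+b\le2b/\alpha$.

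**Lemma 8.** *Suppose an algorithm solves Problem 1 on this pool under the promise $TP^*\le2b/\alpha$. If $q=0$, we may also promise $TP^*=P$. Then*
$$T\ge\min\Big\{\frac{cq'b^2}{10g^2},\ \frac{g}{1000q}\Big\},$$
*where $g/0=\infty$.*

**Proof.** Use the laws $\mathbb P_0,\dots,\mathbb P_c$ of (8) on the blocks $B_j$. For large $C$, conditions (9) imply
$$q'b\le2g^2/C,\qquad\epsilon\le0.001,\qquad25+\epsilon(a+2b)\le g/100.$$

*The promise holds.* Under $\mathbb P_j$, Chebyshev's inequality shows that with probability at least $0.98$,
$$\eta(B_j)\ge qb+0.99g\qquad\text{and}\qquad\eta(B_l)\le pb/2\ \text{ for all }l.$$
For the second claim, each block with random labels fails with probability at most $1/(pb)$, and there are at most $b/C$ such blocks.

On this event $A\cup B_j$ is controlled, because $\alpha a\ge(p-q)b$. Since $\alpha a\le pb+1$, a controlled member of $\Pi$ contains at most two of the $B_l$. Hence $TP^*\le a+b$. If $q=0$, then $A\cup B_j$ contains every positive.

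*A valid output reveals $j$.* Let $h$ be the number of distinct positives that the algorithm sees outside $A$, and let $D$ be the unqueried part of $S\setminus A$. Put
$$x=|D|,\qquad z=|D\cap B_j|,\qquad y=\eta(S\setminus A).$$
With $\mathbb P_j$-probability at least $0.87$, the event above holds, the output is valid, and the event in (7) holds. The two conditions of Problem 1 and (7) then give
$$y\ge\eta(B_j)-\epsilon(a+b)\ge qb+0.98g,\tag{10}$$
$$(1-\epsilon)px\le(\alpha+\epsilon p)a+y\le(p-q)b+1+\epsilon a+y,\tag{11}$$
$$y\le h+qx+gz/b+10\sqrt{q'x}.\tag{12}$$

Suppose $h\le g/100$. Since $10\sqrt u\le u+25$, inequality (12) gives $y\le2q'x+0.02g$. Substituting in (11), and using $q'\le p/100$ and $g\le pb/100$, gives $x\le1.03b$.

Now $10\sqrt{q'x}\le g/100$, so
$$y\le qx+gz/b+0.02g.\tag{13}$$
Substituting (13) in (11), with $z\le b$, gives $(p-q)(x-b)\le1.03g$. As $q/(p-q)\le1/99$, it follows that $qx\le qb+0.02g$. Comparing (13) with (10) yields $z\ge0.94b$.

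Define $E_j=\{|D|\le1.03b,\ |D\cap B_j|\ge0.94b\}$. These events are determined by the transcript and are pairwise disjoint. We have shown that
$$\mathbb P_j\big(E_j\cup\{h>g/100\}\big)\ge0.87.$$

*Conclusion.* Suppose $T\le g/(1000q)$. Since $\mathbb E_0[h]\le qT$, Markov's inequality gives $\mathbb P_0(h>g/100)\le0.1$. The average over $j$ of $\mathbb P_0(E_j\cup\{h>g/100\})$ is then at most $1/c+0.1\le0.6$. So the left side of (8) is at least $0.27^2$, which gives $T\ge cq'b^2/(10g^2)$. ∎

**Completing Theorem 1.** Take $q=0$, $b=\lceil1/\epsilon\rceil$ and $g=C\epsilon b$. For $\epsilon\le\epsilon_0(\alpha)$, conditions (9) hold, and Lemma 8 gives $T=\Omega(c/\epsilon)$. Together with Sections D.1 and D.3, this proves the lower bounds in part (b). ∎

**Completing Theorem 2.** A solution of Problem 2 also solves Problem 1, so Lemma 8 applies. Assume $c\ge2$ and $\epsilon M\ge1$. Put $b=\lfloor\alpha M/2\rfloor$ and $g=C^2\epsilon M$. The promise in Lemma 8 implies $TP^*\le M$, and the pool has at most $cM\le sM$ items.

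If $\epsilon$ is below a small constant, then $q=0$ satisfies (9) and gives $T=\Omega(c/\epsilon)$. For larger $\epsilon$, we have $c/\epsilon=O(s)$, and Section D.1 applies.

It remains to obtain the term $\sqrt{cM/\epsilon}$. Fix a small constant $\kappa>0$, depending on $\alpha$ and $C$.

- If $c\ge\epsilon M$, this term is at most $c/\epsilon$.
- If $\epsilon^3M/c\ge\kappa$, it is $O(c^{1/3}M^{2/3})$, which Section D.2 covers because $c\le s$.
- Otherwise $c<\epsilon M$ and $\epsilon^2<\epsilon^3M/c<\kappa$. Take $q=(g/b)\sqrt{g/c}$.

In the last case, $g/b\le q=O(C^3\sqrt\kappa)$ and $c<\epsilon M\le b/C$. Also $qb\le g^{3/2}\le g^2/C$. So (9) holds for small $\kappa$. Both terms in Lemma 8 are then
$$\Omega\big(b\sqrt{c/g}\big)=\Omega\big(\sqrt{cM/\epsilon}\big).$$
Each of the four terms of $T^*$ is now a lower bound up to a constant, and hence so is their sum. ∎
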